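# Aliasing in Intrinsic Spline Regression: A Sharp Consistency Threshold on Spheres and the Rotation Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the intrinsic smoothing spline of order $s\ge2$, which fits manifold-valued responses by penalizing the $(s-1)$-th covariant derivative of the velocity. On a compact target this penalty vanishes on arbitrarily fast curves, and we determine when such curves capture the estimator. On spheres, $SO(3)$ and all other spherical space forms there is an exact threshold. Let $A_s$ be the least mean squared distance from the response to a chain of $s-1$ closed geodesics, each used on one interval of covariate values and each meeting the next. If the noise variance is below $A_s$, the global minimizer exists with probability tending to one, converges at the rate $n^{-2s/(2s+1)}$, and recovers the homotopy class of a loop. If it is above $A_s$, every near minimizer is inconsistent. The chains arise from Landau–Zener transitions at the zeros of a limiting polynomial velocity. On an arbitrary compact target, geodesic regression almost surely has the same optimal value as geodesic principal component analysis. On compact non-positively curved targets the spline therefore fails at every positive noise level. Adding a Dirichlet penalty restores the rate. The critical weight is $n^{-2}$ in negative curvature and is exponentially small in $n$ on spheres and flat tori.

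## 1. Introduction

The Euclidean smoothing spline of order $s$ leaves polynomials of degree less than $s$ unpenalized. This is harmless, because they form a finite-dimensional linear space, and the estimator attains the minimax rate $n^{-2s/(2s+1)}$ of Stone (1982).

For responses in a compact Riemannian manifold $M$, the penalty has two natural replacements. One is the Sobolev seminorm of an embedding $M\subset\mathbb R^{d'}$, used in the rate theory of harmonic map regression (Chen, 2026). The other is the covariant energy
$$B_s(F)=\int_0^1|\nabla_t^{s-1}F'|^2\,dt .$$
They agree at $s=1$. Chen (2026, Proposition 7.1) observes that the bienergy $B_2$ vanishes on some loop in every homotopy class, and infers that topological recovery has no counterpart for this penalty. The observation concerns the penalty alone and leaves a statistical question. *For which regression problems do the unpenalized curves actually defeat the regression function?* We answer this for every order $s$ on spherical space forms, apart from the case of equality at the threshold.

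Covariant penalties go back to Jupp and Kent (1987) and Noakes et al. (1989). They have been developed for data fitting by Machado et al. (2010) and Su et al. (2012), among others. The curves with $B_s=0$ are the Riemannian polynomials of Hinkle et al. (2014).

The closest earlier result is due to Heeren et al. (2019, Lemma 2.15). They use Diophantine approximation along a closed geodesic to construct three-point interpolation problems with no minimizer, and restore existence by adding a fixed multiple of the Dirichlet energy. Corona et al. (2024) restore it by prescribing one velocity. Hardering and Wirth (2020) prove convergence rates for noiseless interpolation. In circular statistics, spurious fits by rapidly winding lines are a familiar difficulty (Fisher and Lee, 1992), and McGoff and Nobel (2020) relate overfitting by dynamical models to their entropy. To our knowledge, no threshold for consistency of the covariant smoothing spline has been identified.

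We study global minimizers of
$$\Phi_n(F)=\frac1n\sum_{i=1}^n d_M^2(Y_i,F(t_i))+\lambda_nB_s(F)+\mu_n\int_0^1|F'|^2dt, \tag{1}$$
with $\mu_n=0$ in Sections 4 and 5. There are three groups of results.

*Aliasing by geodesics.* On every compact target, the optimal value of geodesic regression almost surely does not depend on the covariates (Theorem 4.1). In non-positive curvature this value is zero (Corollary 4.2).

*Phase transition.* On a spherical space form, fast curves of moderate covariant energy follow chains of $s-1$ closed geodesics, and Riemannian polynomials approximate any points of any such chain at the design points. The spline converges at the optimal rate if the regression function has smaller risk than the best chain, and is inconsistent if it has larger risk (Theorem 5.3). Below the threshold the bienergy does recover homotopy classes (Corollary 5.4). Every noisy problem has a finite order beyond which all intrinsic splines fail (Corollary 5.5).

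*Repair by the Dirichlet energy.* Theorem 6.1 determines how small $\mu_n$ may be in negative curvature and in constant non-negative curvature.

Sections 2 and 3 give the notation and model, Sections 4–6 the results, and Section 7 their limitations. Proofs are in the Supplementary Material.

## 2. Geometric and statistical preliminaries

Throughout, $M$ is a smooth closed connected Riemannian $d$-manifold of diameter $D$, isometrically embedded in $\mathbb R^{d'}$. Its geodesic flow on the unit tangent bundle $SM$ is $\phi_r$. We write $I=[0,1]$, fix an integer $s\ge2$, and let $\mathcal H^s$ be the set of $H^s$ curves $I\to M$. Constants $c,C$ may change between occurrences.

### 2.1 Curves in a parallel frame

Let $E(t):\mathbb R^d\to T_{F(t)}M$ be a parallel orthonormal frame along $F$, and put $v=E^{-1}F'$. The pair $(E(0),v)$ determines $F$, and $B_s(F)=\|v^{(s-1)}\|_{L^2}^2$. Define the *speed* and *relative speed* by
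$$\omega(F)=\|v\|_{L^2},\qquad \Gamma(F)=\frac{\omega(F)}{1+B_s(F)^{1/2}} .$$

**Lemma 2.1 (Fast curves).**

(a) $F\in\mathcal H^s$ if and only if $v\in H^{s-1}$, and $\|F\|_{H^s}\le C(1+\omega(F)+B_s(F)^{1/2})^s$.

(b) If $\Gamma(F_k)\to\infty$, then a subsequence of $v_k/\omega(F_k)$ converges in $H^{s-1}$ to a nonzero polynomial $p$ of degree at most $s-2$.

(c) If $\Gamma(F_k)\to\infty$ and $m:I\to M$ is continuous, then
$$\liminf_k\int_I d_M^2(F_k,m)\,dt\ge\tfrac14\operatorname{inj}(M)^2 .$$

*Proof.* See Appendix A.1.

### 2.2 Chains of geodesics

Let $\mathcal G$ be the set of images $\gamma(\mathbb R)$ of nonconstant geodesics. A *chain of order $s$* consists of $K_0,\dots,K_{s-2}\in\mathcal G$ with $K_{j-1}\cap K_j\ne\emptyset$, together with change points
$$0=\tau_0\le\tau_1\le\dots\le\tau_{s-1}=1 .$$
Write $\mathbf K(t)=K_j$ for $t\in[\tau_j,\tau_{j+1})$. Some of these intervals may be empty.

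For $(t,Y)\sim P$ on $I\times M$, the risks of a curve and of a chain are
$$R(F)=\mathbb E\,d_M^2(Y,F(t)),\qquad R(\mathbf K)=\mathbb E\,d_M^2(Y,\mathbf K(t)).$$
Their empirical versions are denoted by $R_n$. The *aliasing risk* is
$$A_s=\inf\{R(\mathbf K):\mathbf K\text{ is a chain of order }s\}. \tag{2}$$
It is non-increasing in $s$. The value $A_2$ is the residual variance of the first geodesic principal component of $Y$, in the sense of Huckemann and Ziezold (2006).

## 3. The intrinsic spline model

### 3.1 Assumptions

The observations $(t_i,Y_i)$ are independent with law $P$. Let $m(t)$ be the conditional Fréchet mean, $\sigma^2=R(m)$ the noise variance, and $\mathcal E(F)=R(F)-\sigma^2$. The following conditions are assumed throughout.

- **(A1)** *Design.* The covariate has a density $f$ with $0<c_f\le f\le C_f$.
- **(A2)** *Identifiability.* For some $\eta>0$, all $t$ and all $y\in M$,
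$$\mathbb E[d_M^2(Y,y)-d_M^2(Y,m(t))\mid t]\ge\eta\,d_M^2(y,m(t)).$$
- **(A3)** *Smoothness.* $m\in\mathcal H^s$.
- **(A4)** *Tuning.* $\lambda_n\asymp n^{-2s/(2s+1)}$ and $0\le\mu_n\le C\lambda_n$.

Condition (A2) holds whenever $d_M(Y,m(t))\le r_0$ for a sufficiently small $r_0=r_0(M)$. It follows from Hessian comparison when $d_M(y,m(t))\le4r_0$, and from the triangle inequality otherwise.

### 3.2 Estimator

We minimize (1) over $\mathcal H^s$. The infimum need not be attained, so we also consider *near minimizers*, meaning random curves with $\Phi_n(\hat F_n)\le\inf\Phi_n+o_P(1)$. Probabilities are outer probabilities where necessary.

The spline is **regular** if a minimizer exists with probability tending to one and every choice of minimizers satisfies
$$\int_I d_M^2(\hat F_n,m)\,dt=O_P\big(n^{-2s/(2s+1)}\big),\qquad \sup_t d_M(\hat F_n(t),m(t))=o_P(1).$$
It is **aliased** if every sequence of near minimizers satisfies
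$$\int_I d_M^2(\hat F_n,m)\,dt\ge\tfrac14\operatorname{inj}(M)^2-o_P(1).$$
On the unit sphere, this is an asymptotic root mean squared error of at least a right angle.

Let $\mathcal N(\epsilon,\mathcal F)$ denote the covering number of $\mathcal F$ in the uniform distance.

**Proposition 3.1 (Two criteria).**

(a) If $\inf\Phi_n\le\sigma^2-c+o_P(1)$ for some $c>0$, the spline is aliased.

(b) Let $\mathcal F_n\subset\mathcal H^s$ be deterministic classes, each of bounded speed, with $\log\mathcal N(\epsilon,\mathcal F_n)=o(n)$ for every $\epsilon>0$. If $\{F:\Phi_n(F)\le\Phi_n(m)\}\subset\mathcal F_n$ with probability tending to one, the spline is regular.

*Proof.* See Appendix A.2.

## 4. Aliasing by geodesics

A geodesic that visits given points in some order can be replaced by one that nearly visits them at prescribed generic times. This requires no assumption on the curvature or on the geodesic flow.

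**Theorem 4.1 (Geodesic regression ignores the covariate).** For Lebesgue almost every $(t_1,\dots,t_n)\in I^n$, the following holds. Given $K\in\mathcal G$, points $y_1,\dots,y_n\in K$ and $\epsilon>0$, some geodesic $\gamma$ has $d_M(\gamma(t_i),y_i)<\epsilon$ for all $i$. Consequently, almost surely,
$$\inf_{\gamma\text{ geodesic}}\frac1n\sum_i d_M^2(Y_i,\gamma(t_i))=\inf_{K\in\mathcal G}\frac1n\sum_i d_M^2(Y_i,K). \tag{3}$$

*Proof.* See Appendix B.1.

**Corollary 4.2.** Let $\mu_n=0$.

(a) If $\sigma^2>A_2$, the spline is aliased.

(b) If $\operatorname{Sec}_M\le0$, then $A_2=0$ and $\inf\Phi_n=0$ almost surely. The spline is thus aliased whenever $\sigma>0$. If in addition $n>s$ and $Y$ has a conditional density given $t$, then almost surely no minimizer exists.

*Proof.* See Appendix B.2.

## 5. The phase transition

Corollary 4.2 gives a sufficient condition for failure. An exact threshold requires a description of all fast competitors. In this section $\mu_n=0$ and one of the following holds.

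- **(S)** $M$ has constant curvature $1$, $d\ge2$, and $s\ge2$ is arbitrary. This includes $S^d$, $\mathbb{RP}^d$, lens spaces and, after scaling, $SO(3)$.
- **(P)** The geodesic flow of $M$ is periodic and $s=2$. This includes the planar shape spaces $\mathbb{CP}^k$.

### 5.1 The geometry of fast curves

**Proposition 5.1 (Rigidity).** Under (S) or (P), for each $\epsilon>0$ there is $\Gamma_\epsilon<\infty$ with the following property. If $\Gamma(F)\ge\Gamma_\epsilon$, some chain of order $s$ satisfies
$$d_M(F(t),\mathbf K(t))\le\epsilon\qquad\text{whenever }\min_j|t-\tau_j|\ge\epsilon .$$

*Proof.* See Appendix C.2.

**Proposition 5.2 (Realization).** Under (S) or (P), almost every $(t_1,\dots,t_n)$ has the following property. For every chain of order $s$, all $y_i\in\mathbf K(t_i)$ and every $\epsilon>0$, some $F$ with $B_s(F)=0$ has $d_M(F(t_i),y_i)<\epsilon$ for all $i$.

*Proof.* See Appendix C.3.

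The plane in which a fast spherical curve rotates is an adiabatic invariant. It can change only where the polynomial $p$ of Lemma 2.1(b) vanishes, which happens at most $s-2$ times. Near a simple zero, the motion is that of a sphere rolling along a parabola, and the shape of the parabola controls the angle between the incoming and outgoing great circles. This local model is the Landau–Zener system (Zener, 1932), under the correspondence between rolling and spin precession described by Rojo and Bloch (2009). We prove the properties of it that we use.

### 5.2 Statistical consequences

**Theorem 5.3 (Sharp consistency threshold).** Under (S) or (P),
$$\inf\Phi_n\longrightarrow\min\{\sigma^2,A_s\}\qquad\text{in probability}.$$

(a) **(Recovery.)** If $\sigma^2<A_s$, the spline is regular.

(b) **(Aliasing.)** If $\sigma^2>A_s$, the spline is aliased. Moreover, for any near minimizers $\hat F_n$ there are chains $\hat{\mathbf K}_n$ such that, in probability,
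$$R(\hat{\mathbf K}_n)\to A_s,\qquad\int_I d_M^2(\hat F_n(t),\hat{\mathbf K}_n(t))\,dt\to0 .$$

*Proof.* See Appendix C.4.

Failure above the threshold is not caused by the tuning in (A4). The competitors in Proposition 5.2 have zero penalty, and the proof of (b) needs only $n^2\lambda_n\to\infty$. For an arbitrary, even data-driven, $\lambda_n\ge0$, near minimizers still satisfy
$$\sup_t d_M(\hat F_n,m)\ge R_n(m)^{1/2}-R_n(\hat F_n)^{1/2}\ge\sigma-\sqrt{A_s}-o_P(1).$$

**Corollary 5.4 (Topological recovery).** Assume (S) or (P). Let $m$ be an $H^s$ loop $\mathbb R/\mathbb Z\to M$, and minimize (1) over such loops. If $\sigma^2<A_s$, then with probability tending to one a minimizer exists and is freely homotopic to $m$.

**Corollary 5.5 (Critical order).** Assume (S), and let $m$ be smooth and $\sigma>0$. Then $s^*=\min\{s\ge2:A_s<\sigma^2\}$ is finite. The spline is aliased for every $s\ge s^*$, and regular for every $2\le s<s^*$ with $A_s\ne\sigma^2$.

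*Proofs.* See Appendix C.5.

To see that the regular phase is nonempty, put $a_s^2=\inf_{\mathbf K}\mathbb E\,d_M^2(m(t),\mathbf K(t))$. The triangle inequality gives $\sqrt{A_s}\ge a_s-\sigma$, so $\sigma<a_s/2$ suffices for recovery. On $SO(3)$, for instance, the bienergy recovers the class of any $H^2$ loop not contained in a closed geodesic, once the noise is small enough.

**Example 5.6 (A small circle).** On $S^2$, take a uniform design and let $m$ run once, at constant speed, around a circle of radius $\varepsilon$. Let $Y=\exp_{m(t)}(\varepsilon\xi)$, where $\xi$ has a fixed bounded rotationally symmetric law with $\mathbb E|\xi|^2=b^2$. Then $\sigma^2=b^2\varepsilon^2$.

Gnomonic projection from the center of the sphere takes great circles to lines and distorts distances near the data by $1+o(1)$. The projected response, divided by $\varepsilon$, has limiting covariance $\frac12(1+b^2)\mathrm{Id}$. Hence
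$$A_2=\tfrac12(1+b^2)\varepsilon^2+o(\varepsilon^2).$$
For small $\varepsilon$, the cubic spline is regular if $b<1$ and aliased if $b>1$. The transition therefore persists when all the data lie in an arbitrarily small ball.

## 6. Repair by the Dirichlet energy

Any $\mu_n>0$ guarantees that a minimizer exists. Consistency requires a lower bound on $\mu_n$, and this bound depends strongly on the target.

**Theorem 6.1 (Critical Dirichlet weight).** Let $s\ge2$ and $\mu_n>0$.

(a) If $n^2\mu_n\to\infty$, the spline is regular on every $M$.

(b) If $d\ge2$, $\operatorname{Sec}_M<0$, $\sigma>0$ and $n^2\mu_n\to0$, it is aliased.

(c) If $M$ has constant curvature $0$ or $1$ and $n^{-1}\log(1/\mu_n)\to0$, it is regular.

(d) If some closed geodesic $K$ has $\mathbb E\,d_M^2(Y,K)<\sigma^2$ and $n^{-1}\log(1/\mu_n)\to\infty$, it is aliased.

*Proof.* See Appendix D.

The geodesic in (d) exists on a spherical space form whenever $\sigma^2>A_2$. On a flat torus it exists whenever $\sigma>0$, since closed geodesics can be made arbitrarily dense.

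## 7. Discussion

On spherical space forms, the intrinsic spline chooses between estimating the regression function and fitting a chain of principal geodesics. It selects whichever has the smaller risk.

These results concern global optimization. On spheres, Theorem 6.1(c) shows that even an exponentially weak control of speed nearly suffices to remove the aliases, so local descent may never encounter them. In negative curvature they already occur at speeds of order $n$. The results do not address unrolling splines defined as fixed points, such as those of Jupp and Kent (1987). Our rates are in probability for each fixed $P$, and we do not treat the boundary case $\sigma^2=A_s$.

The exact threshold on a general compact target remains open, and it cannot always be (2). On $S^1\times S^2$ the objective splits into two terms. The circle component is aliased as soon as it is noisy, although $\sigma^2<A_2$ may hold for the product.

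## References

- Anosov, D. V. (1967). Geodesic flows on closed Riemannian manifolds of negative curvature. *Proc. Steklov Inst. Math.* 90.
- Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.
- Bohr, H. and Jessen, B. (1932). One more proof of Kronecker's theorem. *J. London Math. Soc.* 7.
- Bowen, R. (1972). Periodic orbits for hyperbolic flows. *Amer. J. Math.* 94.
- Chen, X. (2026). Harmonic map regression: rate-optimal nonparametric estimation on manifolds with topological recovery. arXiv:2604.09513.
- Corona, D., Giambò, R. and Piccione, P. (2024). A note on the regularity and the existence of Riemannian splines. arXiv:2407.18408.
- Eberlein, P. (1973). Geodesic flows on negatively curved manifolds II. *Trans. Amer. Math. Soc.* 178.
- Fisher, N. I. and Lee, A. J. (1992). Regression models for an angular response. *Biometrics* 48.
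- Hardering, H. and Wirth, B. (2020). Quartic $L^p$-convergence of cubic Riemannian splines. arXiv:2012.08289.
- Heeren, B., Rumpf, M. and Wirth, B. (2019). Variational time discretization of Riemannian splines. *IMA J. Numer. Anal.* 39; arXiv:1711.06069.
- Hinkle, J., Fletcher, P. T. and Joshi, S. (2014). Intrinsic polynomials for regression on Riemannian manifolds. *J. Math. Imaging Vision* 50.
- Huckemann, S. and Ziezold, H. (2006). Principal component analysis for Riemannian manifolds, with an application to triangular shape spaces. *Adv. Appl. Probab.* 38.
- Jupp, P. E. and Kent, J. T. (1987). Fitting smooth paths to spherical data. *Appl. Statist.* 36.
- Kato, T. (1950). On the adiabatic theorem of quantum mechanics. *J. Phys. Soc. Japan* 5.
- Machado, L., Silva Leite, F. and Krakowski, K. (2010). Higher-order smoothing splines versus least squares problems on Riemannian manifolds. *J. Dyn. Control Syst.* 16.
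- McGoff, K. and Nobel, A. B. (2020). Empirical risk minimization and complexity of dynamical models. *Ann. Statist.* 48.
- Noakes, L., Heinzinger, G. and Paden, B. (1989). Cubic splines on curved spaces. *IMA J. Math. Control Inform.* 6.
- Rényi, A. (1958). On mixing sequences of sets. *Acta Math. Acad. Sci. Hungar.* 9.
- Rojo, A. G. and Bloch, A. M. (2009). The rolling sphere and the quantum spin. arXiv:0906.2934.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Su, J., Dryden, I. L., Klassen, E., Le, H. and Srivastava, A. (2012). Fitting smoothing splines to time-indexed, noisy points on nonlinear manifolds. *Image Vision Comput.* 30.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

# Supplementary Material

## A. Proofs for Sections 2–3

### A.1 Proof of Lemma 2.1 (Fast curves)

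Let $\Pi$ be the $L^2$ projection onto polynomials of degree at most $s-2$. Poincaré's inequality gives
$$\|v-\Pi v\|_{H^{s-1}}\le CB_s(F)^{1/2},\qquad\|v\|_{H^{s-1}}\le C\big(\omega(F)+B_s(F)^{1/2}\big). \tag{A.1}$$
Part (b) follows because the range of $\Pi$ is finite-dimensional. The limit has $\|p\|_{L^2}=1$.

Part (a). If $F\in\mathcal H^s$, parallel transport is a linear equation in $\mathbb R^{d'}$ with $H^{s-1}$ coefficients. Hence $E\in H^s$ and $v\in H^{s-1}$.

Conversely, the frame solves $E'=\sum_a v_aZ_a(E)$, where the $Z_a$ are the standard horizontal vector fields on the compact orthonormal frame bundle. By repeated differentiation, for $1\le j\le s$ the derivative $F^{(j)}$ is $Ev^{(j-1)}$ plus a polynomial of degree at most $j$ in $v,\dots,v^{(j-2)}$, with bounded coefficients. These lower derivatives are uniformly bounded by $C\|v\|_{H^{s-1}}$. Now apply (A.1).

Part (c). Pass to a subsequence realizing the lower limit, and then to one as in (b). Put $\iota=\operatorname{inj}(M)$, $\omega_k=\omega(F_k)$ and $h_k=d_M^2(F_k,m)$. On a compact interval $J\subset(0,1)$ where $p\ne0$, define
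$$\chi_k(t)=t+\frac{\iota}{\omega_k|p(t)|}.$$
Reparametrize $F_k|_{[t,\chi_k(t)]}$ affinely on $[0,\iota]$. Its velocity in the parallel frame converges to the constant unit vector $p(t)/|p(t)|$, uniformly for $t\in J$. By Gronwall's inequality on the frame bundle, this arc is uniformly close to a unit-speed geodesic of length $\iota$, which is minimizing.

Thus $d_M(F_k(t),F_k(\chi_k(t)))\to\iota$ uniformly on $J$. Continuity of $m$ gives
$$h_k+h_k\circ\chi_k\ge\iota^2/2-o(1)\quad\text{on }J.$$
Since $\chi_k\to\mathrm{id}$ in $C^1(J)$ and $h_k\le D^2$, the integrals of the two terms over $J$ differ by $o(1)$. Therefore $\int_Jh_k\ge|J|\iota^2/4-o(1)$. Finitely many disjoint such intervals have total length arbitrarily close to one. ∎

### A.2 Proof of Proposition 3.1 (Two criteria)

Birman and Solomjak (1967) proved that a ball of radius $\rho$ in $H^k(I,\mathbb R^{d'})$, $k\ge1$, has entropy at most $C(\rho/\epsilon)^{1/k}$ in the uniform norm. Chordal and geodesic distances on $M$ are equivalent, and the loss is $2D$-Lipschitz. By Hoeffding's inequality and a union bound over a net,
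$$\log\mathcal N(\epsilon,\mathcal F_n)=o(n)\text{ for all }\epsilon\quad\Longrightarrow\quad\sup_{\mathcal F_n}|R_n-R|=o_P(1). \tag{A.2}$$

Since $n^2\lambda_n\to\infty$, we can choose $\rho_n$ with $1+\lambda_n^{-1/2}\ll\rho_n\ll n$. The class $\mathcal S_n=\{F:\omega(F)\le\rho_n\}$ has entropy at most $C\rho_n/\epsilon$, so
$$\inf_{\mathcal S_n}R_n\ge\sigma^2-o_P(1). \tag{A.3}$$
On the other hand,
$$F\notin\mathcal S_n,\ \ \Phi_n(F)\le D^2+1\quad\Longrightarrow\quad\Gamma(F)\ge\frac{\rho_n}{1+\sqrt{(D^2+1)/\lambda_n}}\to\infty. \tag{A.4}$$

Part (a). By (A.3), near minimizers lie outside $\mathcal S_n$ with probability tending to one. Apply (A.4) and Lemma 2.1(c).

Part (b). We prove existence, consistency and the rate in turn.

*Existence.* On the stated event, a minimizing sequence can be taken with bounded $\omega$ and $B_s$. Along a subsequence, the initial frames converge, and the velocities converge weakly in $H^{s-1}$ and uniformly. The curves then converge uniformly by Gronwall's inequality. The limit is a minimizer by weak lower semicontinuity of the penalties.

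*Consistency.* By (A.2) and (A4),
$$R(\hat F_n)\le\Phi_n(m)+o_P(1)=\sigma^2+o_P(1).$$
Thus $\mathcal E(\hat F_n)=o_P(1)$.

*Rate.* By (A2) and Lemma 2.1(c), there is $\epsilon_0>0$ such that $\Gamma$ is bounded on $\{\mathcal E\le\epsilon_0\}$. Put $\delta_n=n^{-s/(2s+1)}$ and $V=\mathcal E+\lambda_nB_s$. For $x\ge1$, let
$$\mathcal V_x=\{F:\mathcal E(F)\le\epsilon_0,\ V(F)\le x^2\delta_n^2\}.$$
On this class $B_s^{1/2}\le Cx$, hence $\omega\le Cx$, hence $\|F\|_{H^s}\le Cx^s$ by Lemma 2.1(a). So $\log\mathcal N(\epsilon,\mathcal V_x)\le Cx\epsilon^{-1/s}$.

The losses $l_F=d_M^2(Y,F(t))-d_M^2(Y,m(t))$ satisfy $|l_F|\le D^2$. By (A2), they also satisfy $Pl_F^2<\delta^2$ on $\mathcal V_x$, with $\delta=Cx\delta_n$. For such a class, Lemma 3.4.2 of van der Vaart and Wellner (1996) gives
$$\mathbb E\sup|(P_n-P)l_F|\le C\Big(\frac{\mathcal J}{\sqrt n}+\frac{D^2\mathcal J^2}{n\delta^2}\Big),\qquad\mathcal J=\int_0^\delta\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon,$$
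where $N_{[\,]}$ is the $L^2(P)$ bracketing number. Here $\mathcal J\le C\sqrt x\,(x\delta_n)^{1-1/(2s)}$ and $\delta_n^{1-1/(2s)}=\sqrt n\,\delta_n^2$. Therefore
$$\mathbb E\sup_{\mathcal V_x}|(P_n-P)l_F|\le Cx^{3/2}\delta_n^2. \tag{A.5}$$

Comparison with $m$ gives $V(\hat F_n)\le C_0\delta_n^2+(P-P_n)l_{\hat F_n}$. Suppose that $x^2\ge8C_0$, $\hat F_n\in\mathcal V_x$ and $V(\hat F_n)>x^2\delta_n^2/4$. Then the supremum in (A.5) is at least $x^2\delta_n^2/8$, an event of probability at most $Cx^{-1/2}$. Summing over $x=2^j$, $j\ge j_0$, and letting $j_0\to\infty$ shows that $V(\hat F_n)=O_P(\delta_n^2)$.

The integrated rate follows from (A1)–(A2). We also obtain $\|\hat F_n\|_{H^s}=O_P(1)$, so uniform consistency follows from $\|h\|_\infty^2\le C\|h\|_{L^2}\|h\|_{H^1}$. ∎

## B. Proofs for Section 4

### B.1 Proof of Theorem 4.1 (Geodesic regression)

Take $U_1,\dots,U_n$ from a countable basis of $M$, and suppose that one geodesic meets them all. There are countably many such tuples. It therefore suffices to show that, for almost every design, some geodesic lies in $U_i$ at time $t_i$ for every $i$.

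The set $O\subset SM$ of initial vectors whose geodesics meet every $U_i$ is open and nonempty, so it has positive Liouville measure. By Birkhoff's theorem, the frequencies
$$a_i(w)=\lim_{T\to\infty}\frac1T\int_0^T\mathbf 1_{U_i}(\gamma_w(r))\,dr$$
exist for almost every $w$.

Let $\tilde U_i\subset SM$ be the preimage of $U_i$. On the invariant set $\{a_i=0\}$, the functions $\mathbf 1_{\tilde U_i}$ and $a_i$ have the same integral. Hence $\{a_i=0\}\cap\tilde U_i$ is null. Since $O\subset\bigcup_{r\in\mathbb Q}\phi_r\tilde U_i$, the set $\{a_i=0\}\cap O$ is null too. We can thus fix a geodesic $\gamma$ whose frequencies $a_i$ are all positive.

For $k\in\mathbb N$, let
$$W_k=\{\mathbf t\in I^n:\gamma(kt_i)\in U_i\text{ for all }i\}.$$
The functions $t\mapsto\mathbf 1_{U_i}(\gamma(kt))$ have limiting average $a_i$ on every interval. Hence $|W_k\cap B|\to|B|\prod_i a_i$ for every box $B$, and by approximation for every Borel set. In other words, the $W_k$ are mixing in the sense of Rényi (1958). Taking $B=I^n\setminus\bigcup_kW_k$ gives $|B|=0$.

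This proves the first assertion and the inequality $\le$ in (3). The reverse inequality is immediate. ∎

### B.2 Proof of Corollary 4.2

Geodesics have $B_s=0$. By (3) and the law of large numbers for a nearly optimal $K$, we have $\inf\Phi_n\le A_2+o_P(1)$. Proposition 3.1(a) proves (a).

For (b), we recall why a dense geodesic exists. Fix a point $\tilde x$ of the universal cover, a unit vector $w$ at $\tilde x$, and an open set $U\ni y$ in $M$. For every $r>0$, some lift $\tilde y$ lies within $D$ of $\exp_{\tilde x}(rw)$. In non-positive curvature $\log_{\tilde x}$ is $1$-Lipschitz, so $|\log_{\tilde x}\tilde y-rw|\le D$. Letting $r\to\infty$ shows that the open set of directions whose geodesics meet $U$ is dense. Baire's theorem gives a geodesic that is dense in $M$.

Thus $A_2=0$, and (3) gives $\inf\Phi_n=0$. A minimizer would have $B_s=0$ and would interpolate the data. Curves with $B_s=0$ are smoothly parametrized by their initial data $(F,F',\dots,\nabla_t^{s-2}F')(0)$, which form a manifold of dimension $sd$. For $n>s$, their values at a fixed design form a null subset of $M^n$. ∎

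## C. Proofs for Section 5

### C.1 Three estimates on the sphere

Under (S), curves and chains lift to $S^d$, and the covering map preserves $v$ and does not increase distances. It suffices to prove Propositions 5.1 and 5.2 on $S^d$.

Write $\mathbb R^{d+1}=\mathbb Re_0\oplus\mathbb R^d$ and $x\wedge y=yx^\top-xy^\top$. Matrices carry the operator norm. The orthogonal matrix $g=(F,E)$ satisfies
$$g'=g\,(e_0\wedge v),\qquad F=ge_0. \tag{C.1}$$
We call $g(t)^{-1}g(t')\in SO(d+1)$ the *propagator* over $[t,t']$.

*Stability.* If $g'=gX$ and $\tilde g'=\tilde g\tilde X$ with $X,\tilde X$ skew-symmetric, differentiating $g\tilde g^{-1}$ gives
$$\|g(t')-\tilde g(t')\|\le\|g(t)-\tilde g(t)\|+\int_t^{t'}\|X-\tilde X\|. \tag{C.2}$$

*Adiabatic invariance.* The next estimate is a form of the integration by parts in Kato (1950). Let $v\in H^2$ be nonzero on an interval $J$. Put
$$u=v/|v|,\qquad\kappa=u'/|v|,\qquad T=gu,\qquad N=F\wedge T.$$
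The range of $N$ is the plane of the great circle tangent to $F$. Since $\kappa\perp u$, equation (C.1) gives
$$F'=|v|T,\qquad T'=|v|(g\kappa-F),\qquad(g\kappa)'=g\kappa'.$$
It follows that $(N+T\wedge g\kappa)'=T\wedge g\kappa'$. The oscillation of $N$ is thus at most $2\sup|\kappa|+\int|\kappa'|$, and so
$$\operatorname{osc}_JN\le C\Big(\sup_J\frac{|v'|}{|v|^2}+\int_J\frac{|v''|}{|v|^2}+\int_J\frac{|v'|^2}{|v|^3}\Big). \tag{C.3}$$

*Normal directions.* Let $w\perp e_0,e_1$, and suppose $\langle v,e_1\rangle\ne0$ on $[t,t']$. With $\rho=\langle v,w\rangle/\langle v,e_1\rangle$, equation (C.1) gives $(gw)'=\rho\,(ge_1)'$. Integrating by parts,
$$|g(t')w-g(t)w|\le|\rho(t)|+|\rho(t')|+\int_t^{t'}|\rho'|. \tag{C.4}$$

### C.2 Proof of Proposition 5.1 (Rigidity)

**The case $s=2$.** Here (S) is a special case of (P). For $\Gamma(F)>1$ we have $\min|v|\ge\omega(F)-B_2(F)^{1/2}>0$. The derivative of $z=F'/|F'|\in SM$ is $|v|$ times the geodesic vector field, plus a vertical vector of length at most $|v'|/|v|$.

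By periodicity, the derivatives of $\phi_r$ are bounded uniformly in $r$. With $L(t)=\int_0^t|v|$, the path $\phi_{-L(t)}z(t)$ therefore has length at most
$$C\int_I\frac{|v'|}{|v|}\le\frac{C}{\Gamma(F)-1}.$$
Applying $\phi_{L(t)}$ shows that $F$ stays within $C/(\Gamma(F)-1)$ of the geodesic with initial vector $z(0)$.

**The case $s\ge3$.** Let $\Gamma(F_k)\to\infty$ and $\omega_k=\omega(F_k)$. It suffices to find a subsequence and a chain such that $d_M(F_k(t),\mathbf K(t))\to0$ locally uniformly away from the points $\tau_j$. By Lemma 2.1(b), we may assume $v_k/\omega_k\to p$ in $H^2$, and hence in $C^1$. In particular,
$$\|v_k'\|_\infty+\|v_k''\|_{L^2}\le C\omega_k .$$

On a compact interval where $p\ne0$, (C.3) gives $\operatorname{osc}N_k=O(1/\omega_k)$. Along a subsequence, $N_k$ thus converges locally uniformly to a constant on each component of $(0,1)\setminus\{p=0\}$. On that component $F_k$ approaches the corresponding great circle.

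We claim that the circles on the two sides of a simple zero $z\in(0,1)$ intersect. Choose a small closed interval $J$ around $z$, containing no other zero, on which
$$|v_k'/\omega_k-p'(z)|\le|p'(z)|/2$$
for large $k$. Let $z_k$ minimize $|v_k|$ on $J$. Then $z_k\to z$, and for $t\in J$,
$$|v_k(t)|\ge\tfrac12|v_k(t)-v_k(z_k)|\ge c\,\omega_k|t-z_k|. \tag{C.5}$$
Set $r_k=\omega_k^{-3/7}$. By (C.3) and (C.5), the oscillation of $N_k$ on each component of $J\cap\{|t-z_k|\ge r_k\}$ is at most $C/(\omega_kr_k^2)=C\omega_k^{-1/7}$. Hence the ranges of $N_k(z_k\pm r_k)$ converge to the planes of the two circles.

Choose a two-dimensional subspace $L_k\subset\mathbb R^d$ containing $v_k(z_k)$ and $v_k'(z_k)$. For $|t-z_k|\le r_k$, Taylor's formula and Cauchy–Schwarz give
$$\operatorname{dist}(v_k(t),L_k)\le C\omega_kr_k^{3/2}. \tag{C.6}$$
Compare $v_k$ with its projection onto $L_k$. By (C.2), the propagator over $[z_k-r_k,z_k+r_k]$ is within $C\omega_kr_k^{5/2}=C\omega_k^{-1/14}$ of a rotation preserving $\mathbb Re_0\oplus L_k$. Along a subsequence, the two spaces $g_k(z_k\pm r_k)(\mathbb Re_0\oplus L_k)$ therefore have a common three-dimensional limit.

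By (C.5) and (C.6), the unit vectors $u_k(z_k\pm r_k)$ are within $Cr_k^{1/2}$ of $L_k$. Both limiting planes thus lie in that three-dimensional space. They share a line, which proves the claim.

At a multiple zero, insert a great circle meeting both neighboring circles and assign it an empty time interval. A simple zero uses one change point and a multiple zero uses two. The total is at most $\deg p\le s-2$. Repeating the last circle if necessary gives a chain of order $s$. ∎

### C.3 Proof of Proposition 5.2 (Realization)

For $s=2$ this is Theorem 4.1. Assume $\ell=s-2\ge1$ and work on $S^d$. Put
$$\Lambda=e_0\wedge e_1,\qquad\mathbb T=\{e^{\alpha\Lambda}:\alpha\in\mathbb R\},\qquad S(\theta,\nu)=\exp(\theta\,e_1\wedge\nu),$$
where $\nu\perp e_0,e_1$ is a unit vector. The group $\mathbb T$ consists exactly of the rotations fixing every $w\perp e_0,e_1$.

**Lemma C.1 (Scattering at a simple zero).** Given $a\ne0$, $\nu$ as above and $\theta\in[0,\pi)$, there is $\beta\ge0$ with the following property. For $v(\xi)=a\xi e_1+\beta\nu$, the distance from the propagator over $[-L,L]$ to $\mathbb T\,S(\theta,\nu)\,\mathbb T$ tends to zero as $L\to\infty$.

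*Proof.* Take $g(0)=\mathrm{Id}$. Then $g(\xi)$ is a rotation of $W=\operatorname{span}(e_0,e_1,\nu)$ and fixes $W^\perp$. By (C.4), the limits $\nu_\pm=\lim_{\xi\to\pm\infty}g(\xi)\nu$ exist, and
$$|g(\pm L)\nu-\nu_\pm|\le\frac{2\beta}{|a|L}.$$
The convergence is locally uniform in $\beta$, so the angle $\Theta(\beta)$ between $\nu_-$ and $\nu_+$ is continuous. Clearly $\Theta(0)=0$.

For $\beta>0$, (C.3) gives $\operatorname{osc}_{\mathbb R}N\le C|a|/\beta^2$. Identify skew-symmetric maps of $W$ with vectors by the cross product, so that $g\Lambda g^{-1}$ corresponds to $g\nu$. We have $N=g(e_0\wedge u)g^{-1}$ and $u(\xi)\to\pm\operatorname{sgn}(a)e_1$ as $\xi\to\pm\infty$. The limits of $N$ thus correspond to $\pm\operatorname{sgn}(a)\nu_\pm$, and
$$|\nu_++\nu_-|\le C|a|/\beta^2 .$$
So $\Theta(\beta)\to\pi$ as $\beta\to\infty$, and some $\beta$ has $\Theta(\beta)=\theta$.

For this $\beta$, every limit point of $g(-L)^{-1}g(L)$ is a rotation of $W$ moving $\nu$ through the angle $\theta$. By the Euler angle decomposition, it belongs to $\mathbb T\,S(\theta,\nu)\,\mathbb T$. ∎

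**Step 1: the admissible designs.** For $0<\tau_1<\dots<\tau_\ell<1$, let
$$q(t)=\prod_{j=1}^\ell(t-\tau_j),\qquad Q(t)=\int_0^tq .$$
As polynomials in $\tau$, the values $Q(\tau_1),\dots,Q(\tau_\ell)$ are linearly independent. Indeed, the monomial $\tau_j^{\ell+1}$ occurs only in $Q(\tau_j)$, with coefficient $\frac1{\ell+1}-\frac1\ell$. They are therefore rationally independent for almost every $\tau$.

Fix a countable dense set of such $\tau$. Since $Q$ is a nonconstant polynomial, almost every design in $(0,1)^n$ makes
$$Q(\tau_1),\dots,Q(\tau_\ell),Q(t_1),\dots,Q(t_n)\quad\text{rationally independent} \tag{C.7}$$
for every $\tau$ in this set. Fix such a design. The change points of any chain can be moved into the dense set without changing any $\mathbf K(t_i)$. We may thus assume (C.7), and define $j(i)$ by $t_i\in(\tau_{j(i)},\tau_{j(i)+1})$.

**Step 2: coordinates for the chain.** We can write $K_j=G_j\mathbb Te_0$ with $G_0\in O(d+1)$ and
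$$G_j=G_{j-1}e^{\alpha_j\Lambda}S_j,\qquad S_j=S(\theta_j,\nu_j),\qquad\theta_j\in[0,\pi/2].$$
To do so, choose $\alpha_j$ so that $G_{j-1}e^{\alpha_j\Lambda}e_0\in K_{j-1}\cap K_j$. Then $(G_{j-1}e^{\alpha_j\Lambda})^{-1}K_j$ is a great circle through $e_0$. One of its unit tangents there has the form $\cos\theta_j\,e_1+\sin\theta_j\,\nu_j$. Consequently, for suitable angles $\psi_i$ and with $j=j(i)$,
$$y_i=G_0\,e^{\alpha_1\Lambda}S_1\cdots e^{\alpha_j\Lambda}S_j\,e^{\psi_i\Lambda}e_0. \tag{C.8}$$

**Step 3: a polynomial with the required rotations $S_j$.** Take $\beta_j$ from Lemma C.1, applied to $q'(\tau_j)$, $\nu_j$ and $\theta_j$. Let $b$ be a polynomial of degree at most $\ell-1$, with values orthogonal to $e_0,e_1$, such that $b(\tau_j)=\beta_j\nu_j$. For large $\omega$, solve (C.1) with $g(0)=G_0$ and
$$v(t)=\omega\,q(t)e_1+\sqrt\omega\,b(t).$$

Let $r=\omega^{-3/7}$, and let $\Delta(t)$ be the distance from $t$ to $\{\tau_1,\dots,\tau_\ell\}$. For a unit vector $w\perp e_0,e_1$, the ratio in (C.4) satisfies
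$$|\rho|\le\frac{C}{\sqrt\omega\,\Delta},\qquad|\rho'|\le\frac{C}{\sqrt\omega\,\Delta^2}.$$
Every propagator within a component of $\{\Delta\ge r\}$ therefore moves $w$ by at most $C/(\sqrt\omega\,r)=C\omega^{-1/14}$. These propagators are uniformly within $o(1)$ of $\mathbb T$.

On $[\tau_j-r,\tau_j+r]$, the $L^1$ distance from $v$ to
$$\omega q'(\tau_j)(t-\tau_j)e_1+\sqrt\omega\,\beta_j\nu_j$$
is $O(\omega r^3+\sqrt\omega\,r^2)=o(1)$. The substitution $\xi=\sqrt\omega(t-\tau_j)$ turns this velocity into that of Lemma C.1, with $L=\omega^{1/14}$. By (C.2), the propagator across this interval is within $o(1)$ of $\mathbb TS_j\mathbb T$.

By compactness of $\mathbb T$, there are a sequence $\omega\to\infty$ and angles $\bar\alpha_j,\bar\psi_i$ with the following properties. Setting $\bar G_0=G_0$ and $\bar G_j=\bar G_{j-1}e^{\bar\alpha_j\Lambda}S_j$, we have
$$\operatorname{dist}(g(t),\bar G_j\mathbb T)\to0\ \text{ for }t\in(\tau_j,\tau_{j+1}),\qquad g(t_i)\to\bar G_{j(i)}e^{\bar\psi_i\Lambda}. \tag{C.9}$$

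**Step 4: correcting all the angles with one parameter.** For fixed $x\in\mathbb R$, let $g_x$ solve (C.1) with initial value $G_0$ and velocity $v+xqe_1$. This velocity is a polynomial of degree at most $s-2$, so $F_x=g_xe_0$ has $B_s(F_x)=0$.

The matrix $h=g_xg^{-1}$ solves
$$h'=h\cdot xq\,g\Lambda g^{-1},\qquad h(0)=\mathrm{Id}.$$
By (C.9), the bounded coefficient $g\Lambda g^{-1}$ converges to $\bar G_j\Lambda\bar G_j^{-1}$ on $(\tau_j,\tau_{j+1})$. By dominated convergence and (C.2), $h$ converges uniformly to the function given on that interval by
$$h_\infty(t)=h_\infty(\tau_j)\,\bar G_j\,e^{x(Q(t)-Q(\tau_j))\Lambda}\,\bar G_j^{-1}.$$
Multiplying out $g_x(t_i)=h(t_i)g(t_i)$, we find that $F_x(t_i)$ converges to the expression (C.8), with $\alpha_j$ and $\psi_i$ replaced by
$$\bar\alpha_j+x\big(Q(\tau_j)-Q(\tau_{j-1})\big)\qquad\text{and}\qquad\bar\psi_i+x\big(Q(t_i)-Q(\tau_{j(i)})\big).$$

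The barred angles do not depend on $x$. By (C.7) and $Q(0)=0$, the $\ell+n$ coefficients of $x$ are rationally independent. Kronecker's theorem gives an $x$ for which all these angles are as close as desired to $\alpha_j$ and $\psi_i$ modulo $2\pi$. Fixing this $x$ and then taking $\omega$ large proves the proposition. ∎

### C.4 Proof of Theorem 5.3 (Sharp consistency threshold)

We have $\Phi_n(m)=\sigma^2+o_P(1)$. Apply Proposition 5.2 to a fixed chain, with $y_i$ a nearest point to $Y_i$ in $\mathbf K(t_i)$. This gives $\inf\Phi_n\le R_n(\mathbf K)$ almost surely. The law of large numbers for nearly optimal chains then yields
$$\inf\Phi_n\le\min\{\sigma^2,A_s\}+o_P(1). \tag{C.10}$$

For the lower bound, periodicity makes $\mathcal G$ a continuous image of $SM$ in the Hausdorff distance, so $\mathcal G$ is compact. Replace each $K_j$ by a member of a finite $\epsilon$-net, and round each $\tau_j$ to an $\epsilon$-grid. The loss changes by at most $2D\epsilon$ outside $s-2$ grid cells, and by at most $D^2$ inside them. The chain losses therefore have finite $L^1(P)$ bracketing numbers. Such a class obeys the uniform law of large numbers (van der Vaart and Wellner, 1996, Theorem 2.4.1):
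$$\sup_{\mathbf K}|R_n(\mathbf K)-R(\mathbf K)|=o_P(1).$$

By (A.4) and Proposition 5.1, there is a deterministic sequence $\epsilon_n\to0$ with the following property. Every $F\notin\mathcal S_n$ with $\Phi_n(F)\le D^2+1$ lies within $\epsilon_n$ of a chain $\mathbf K_F$, outside $s$ intervals of length at most $2\epsilon_n$. By the Glivenko–Cantelli theorem and (A1), these intervals contain a fraction $o_P(1)$ of the design, uniformly in their positions. Hence, uniformly over these $F$,
$$R_n(F)\ge R(\mathbf K_F)-o_P(1)\ge A_s-o_P(1). \tag{C.11}$$
Together with (A.3) and (C.10), this proves the limit of $\inf\Phi_n$.

If $\sigma^2<A_s$, then (C.11) shows that $\{\Phi_n\le\Phi_n(m)\}\subset\mathcal S_n$ with probability tending to one. Proposition 3.1(b) proves (a).

If $\sigma^2>A_s$, then (C.10) and Proposition 3.1(a) prove aliasing. By (A.3), near minimizers lie outside $\mathcal S_n$ with probability tending to one. Take $\hat{\mathbf K}_n=\mathbf K_{\hat F_n}$. Its risk tends to $A_s$ by (C.10) and (C.11), and its integrated squared distance to $\hat F_n$ is at most $C\epsilon_n$. ∎

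### C.5 Proofs of Corollaries 5.4 and 5.5

*Topological recovery.* The proof of Theorem 5.3(a) uses $m$ as its only competitor, and $H^s$ loops are closed under weak $H^s$ limits. The proof therefore applies to minimization over loops. Once $\sup_t d_M(\hat F_n,m)<\operatorname{inj}(M)$, minimizing geodesics provide a homotopy between the two loops. ∎

*Critical order.* By Theorem 5.3 and monotonicity of $A_s$, only finiteness of $s^*$ needs proof. Let $(K^{(k)})$ be dense in $\mathcal G$, and put
$$\varphi_k(t)=\mathbb E[d_M^2(Y,K^{(k)})\mid t],\qquad\sigma^2(t)=\mathbb E[d_M^2(Y,m(t))\mid t].$$
Every geodesic through $m(t)$ has conditional risk at most $\sigma^2(t)$. If $\sigma^2(t)>0$, choose one that also passes through a point $y\ne m(t)$ of the conditional support. It strictly reduces the distance for responses near $y$, so $\inf_k\varphi_k(t)<\sigma^2(t)$.

It follows that $\mathbb E\min_{k\le k_0}\varphi_k(t)<\sigma^2$ for some $k_0$. Approximate the minimizing index in measure by a step function, preserving the strict inequality. Between consecutive steps, insert a connecting geodesic on an empty interval. The result is a chain of finite order with risk less than $\sigma^2$. ∎

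## D. Proof of Theorem 6.1 (Critical Dirichlet weight)

For large $n$, the sublevel set $\{\Phi_n\le\Phi_n(m)\}$ is contained in
$$\mathcal F_n=\{F:\lambda_nB_s(F)+\mu_n\omega(F)^2\le D^2+1\}.$$

**Part (a).** The class $\mathcal F_n$ lies in an $H^1$ ball of radius $C\mu_n^{-1/2}=o(n)$. Its entropy is $o(n)$, and Proposition 3.1(b) applies.

**Part (b).** We use the specification argument of Bowen (1972). In negative curvature, every leaf of the strong unstable foliation of $SM$ is dense, and $\phi_{-r}$ contracts leafwise distances by a factor $Ce^{-cr}$ (Anosov, 1967; Eberlein, 1973).

Fix $\epsilon>0$. By compactness, there is $\rho$ such that every leafwise ball of radius $\rho$ projects to an $\epsilon$-dense subset of $M$. Choose $L$ with $C\rho\sum_{j\ge1}e^{-cjL}\le\epsilon$.

Take any points $y_1,\dots,y_k$ and increasing times $r_j$ with gaps at least $L$. Starting from an arbitrary $w_0\in SM$, choose $w_j$ so that $\phi_{r_j}w_j$ is within leafwise distance $\rho$ of $\phi_{r_j}w_{j-1}$ and has base point within $\epsilon$ of $y_j$. Step $j$ moves the position at an earlier time $r_i$ by at most $C\rho e^{-c(j-i)L}$. The final geodesic is thus within $2\epsilon$ of every $y_j$ at time $r_j$.

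Call a design point isolated if no other lies within $\epsilon/n$ of it. The fraction $\pi_n$ of non-isolated points has mean at most $2C_f\epsilon$. A geodesic of speed $nL/\epsilon$ fits all isolated observations to within $2\epsilon$, so
$$\inf\Phi_n\le4\epsilon^2+D^2\pi_n+\mu_nn^2L^2/\epsilon^2.$$
Since $\epsilon$ is arbitrary, Markov's inequality gives $\inf\Phi_n=o_P(1)$. Apply Proposition 3.1(a).

**Part (c).** Lift curves to $S^d$ or $\mathbb R^d$, with initial frames in a fixed compact set. In the uniform distance, the curve is a Lipschitz function of its initial frame and of $v\in L^1$. On the sphere this follows from (C.2), and in $\mathbb R^d$ it follows by integration.

For $F\in\mathcal F_n$, (A.1) gives
$$\|\Pi v\|_{L^2}\le C\mu_n^{-1/2},\qquad\|v-\Pi v\|_{H^1}\le C\lambda_n^{-1/2}.$$
Cover the initial frame, the polynomial $\Pi v$ and the remainder separately. For $\epsilon<1$ this yields
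$$\log\mathcal N(\epsilon,\mathcal F_n)\le C\log\frac{C}{\epsilon\mu_n}+\frac{C}{\epsilon\sqrt{\lambda_n}}=o(n).$$
Proposition 3.1(b) applies.

**Part (d).** We quantify the proof of Kronecker's theorem by Bohr and Jessen (1932). Parametrize $K$ by a geodesic $\gamma:\mathbb R/2\pi\mathbb Z\to M$, and let $\gamma(\theta_i)$ be a nearest point to $Y_i$.

Fix an integer $k\ge2$ and put $L=(2k+1)^n$. By (A1) and a union bound, with probability at least $1-2C_f/L$,
$$\Big|\sum_i a_it_i\Big|\ge L^{-2}\qquad\text{for all nonzero }a\in\{-k,\dots,k\}^n .$$
Work on this event. Let $\Psi(z)=\sum_{|j|<k}(1-|j|/k)e^{\mathrm ijz}\ge0$ be the Fejér kernel, and set
$$W(x)=\prod_{i=1}^n\Psi(xt_i-\theta_i).$$

Both $W(x)$ and $W(x)\cos(xt_i-\theta_i)$ are sums of at most $L$ exponentials, with frequencies $\sum_la_lt_l$ as above and coefficients of modulus at most one. Their constant terms are $1$ and $1-1/k$, respectively. Their averages over $[0,L^4]$ differ from these constants by at most $2/L$. Averaging against the weight $W$, we obtain for large $n$ an $x\in[0,L^4]$ with
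$$\frac1n\sum_i\big(1-\cos(xt_i-\theta_i)\big)\le\frac2k .$$

The geodesic $F(t)=\gamma(xt)$ then satisfies $B_s(F)=0$ and
$$R_n(F)^{1/2}\le\Big(\frac1n\sum_i d_M^2(Y_i,K)\Big)^{1/2}+\frac C{\sqrt k},\qquad\mu_n\omega(F)^2\le C\mu_n(2k+1)^{8n}\to0 .$$
For a sufficiently large fixed $k$, this gives $\inf\Phi_n\le\sigma^2-c+o_P(1)$ with $c>0$. Proposition 3.1(a) completes the proof. ∎
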